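# How Many Reputation Classes Does a Crowd Work System Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarable, Nordio, Leonardi and Ajmone Marsan observed in simulations that a few reputation classes give most of the benefit of individual worker reputations. We determine the asymptotic limit of this observation in the worst case over worker pools. We consider one-shot allocation of equally difficult binary tasks to non-malicious workers, with a common load limit and a budget of $\beta\ge2$ answers per task. Classes are designed from exact error probabilities, after which the members of a class are anonymous. Suppose that individual reputations achieve average error probability $\varepsilon$. We prove the following. i) As $\varepsilon\to0$ with $\beta\le\varepsilon^{-2}$, the number of classes necessary and sufficient to stay within a fixed factor $\Lambda>1$ of $\varepsilon$ is $(1+o(1))\ln^{3/2}(\beta/\varepsilon)/(18\sqrt{\ln\Lambda})$. A companion formula covers larger $\beta$. ii) For fixed $\varepsilon$ and $\beta\to\infty$, the worst-case error with $K\sim(\ln\beta)/(4x)$ classes tends to $Q(\sqrt{\tanh(x)/x}\,Q^{-1}(\varepsilon))$, where $Q$ is the Gaussian tail function. For fixed $K$ it tends to $1/2$. iii) The lower bounds hold for every fixed load limit and against all partitions, allocations and joint decision rules.

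## I. Introduction

A requester who knows how reliable each worker is can use this knowledge twice: when allocating tasks, and when weighing answers. The systems studied in [1] compress it into $K$ reputation classes. One of the four main findings of [1] is that little is lost in this way. The evidence is an experiment with 90 workers, in which moving from six to nine classes changes the error probability only slightly.

This paper asks how far that finding extends. We let the requester choose the best classes, allocation and decision rule for the pool at hand, and we compare the result with the best use of individual reputations.

### A. Previous work

The budget needed when workers are indistinguishable is studied in [2], the error exponent for given individual reliabilities in [3], and the optimality of belief propagation in [4]. Minimax lower bounds for a model with clustered workers are given in [5]. These results do not determine the loss caused by merging unequal workers into classes.

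The closest results concern quantization for binary inference. Bhatt, Nazer, Ordentlich and Polyanskiy [6] show that a $K$-level quantizer of an observation with small mutual information $I$ retains, in the worst case, a fraction of order $\min\{1,K/\log(1/I)\}$. Pensia, Jog and Loh [7] show that quantizing i.i.d. samples raises a sample complexity $n$ by a factor of order $\max\{1,\log(n)/K\}$ in the worst case. A single task with i.i.d. worker reliabilities fits their setting, so the *order* $\log\beta$ in our second theorem is to be expected. A loss of order $(\log n/K)^2$ appears in the quantization of probability vectors of length $n$ [8].

We borrow two ideas from [6], [7]: geometric thresholds, and hard instances that spread information over many scales. We also use the standard techniques of random grid shifts and Lindeberg replacement. Appendix D is an elementary instance of the approximate independence of permutation mixtures, studied generally in [9].

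### B. Our contribution

The bounds in [6], [7] control the sample size or the information up to constant factors, and they involve no allocation. We obtain sharp leading constants for the error probability of a whole system, in which tasks compete for a finite pool under load and budget constraints. Our findings, all in the worst case over pools, are:

- no fixed number of classes suffices, whatever joint decoder is used;
- the loss from $K$ classes follows an explicit asymptotic law, attained by a randomized weighted vote with one weight per class;
- allocation affects this law, because the hardest systems may spend much of their budget on a small fraction of the tasks;
- for fixed $\beta$, order $\ln^{3/2}(1/\varepsilon)$ well-chosen classes keep the error within a constant factor, whereas the equal-width classes of [1] need at least order $1/\varepsilon$.

## II. System Assumptions

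A *system* $\mathcal S$ consists of $T$ tasks, $W$ workers, a load limit $r$ and a budget $C$. The task values $\tau_t$ are independent and uniform on $\{\pm1\}$. Worker $w$ answers each assigned task wrongly with probability $p_w\in[0,1/2]$, independently of everything else.

An allocation is feasible if it has at most $C$ assignments, gives each worker at most $r$ tasks, and repeats no task–worker pair. It is fixed before any answer is seen. Performance is the error probability averaged over tasks. Let $P^*(\mathcal S)$ be its minimum when all $p_w$ are known. This is attained by the best allocation followed by the oracle-aided maximum a-posteriori (MAP) rule of [1].

A *$K$-class scheme* consists of:

1. a partition of the workers into at most $K$ classes, each having one *position* per member;
2. a feasible allocation of tasks to positions;
3. a possibly randomized decision rule applied to the whole answer matrix.

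All three may be designed with knowledge of the $p_w$. The members of each class are then placed in its positions uniformly at random, independently across classes, and the placement is hidden. Let $P_K(\mathcal S)$ be the smallest error probability of such a scheme.

**Remark 1.** The hidden placement expresses the assumption of [1] that the requester cannot tell members of a class apart in advance. The decision rule may still learn about them from their answers, as message passing and low-rank approximation do.

## III. Problem Formulation

For $\beta\ge2$ and $0<\varepsilon<1/2$, define
$$R(K,\beta,\varepsilon)=\sup\{P_K(\mathcal S):\ C\le\beta T,\ P^*(\mathcal S)\le\varepsilon\}.$$
Throughout, we write
$$L=\ln\frac1\varepsilon,\qquad M=\ln\frac\beta\varepsilon,\qquad \rho(x)=\frac{\tanh x}{x},\qquad q(x)=1-\rho(x),$$
with $\rho(0)=1$ and $\rho(\infty)=0$. Let
$$\Gamma=\max_{0\le u\le L}\ u\,q\!\left(\frac{M-u}{4K}\right).$$

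**Theorem 3.1.** As $\varepsilon\to0$, uniformly in $\beta\ge2$ and $K\ge1$,
$$\ln\frac{R(K,\beta,\varepsilon)}{\varepsilon}=(1+o(1))\,\Gamma+o(1).$$

**Theorem 3.2.** Fix $\varepsilon$. If $\beta\to\infty$ and $(\ln\beta)/(4K)\to x\in[0,\infty]$, then
$$R(K,\beta,\varepsilon)\to Q\big(\sqrt{\rho(x)}\,Q^{-1}(\varepsilon)\big).$$

**Corollary 3.3.** Fix $\Lambda>1$, and let $K^*$ be the least $K$ with $R(K,\beta,\varepsilon)\le\Lambda\varepsilon$. As $\varepsilon\to0$,
$$K^*=(1+o(1))\times\begin{cases}\dfrac{\ln^{3/2}(\beta/\varepsilon)}{18\sqrt{\ln\Lambda}}, & 2\le\beta\le\varepsilon^{-2},\\[3mm] \ln\beta\,\sqrt{\dfrac{\ln(1/\varepsilon)}{48\ln\Lambda}}, & \beta\ge\varepsilon^{-2}.\end{cases}$$

All three statements remain true if the supremum is restricted to systems with any one fixed load limit $r$. They are proved in Section VII.

The variable $u$ has a simple meaning. A fraction $e^{u-L}$ of the tasks can have error probability $e^{-u}$ and consume about $e^{M-u}$ answers each. On these tasks, classes can lose a fraction $q((M-u)/4K)$ of the exponent $u$.

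Since $q(x)=\int_0^1\tanh^2(sx)\,ds$, the function $q$ is increasing, $q(x)\sim x^2/3$ at zero, and
$$q(\kappa x)\le\kappa^2q(x)\qquad(\kappa\ge1).\tag{1}$$
Taking $u=L/2$ for the lower bound gives
$$\tfrac18L\,q(M/4K)\le\Gamma\le L\,q(M/4K).\tag{2}$$
The same comparison shows that every maximizer in $\Gamma$ is at least $L/8$.

## IV. Error Probability of a Single Task

The *strength* of a worker is $h=\frac12\ln\frac{1-p}{p}$, so that $1-2p=\tanh h$. The *energy* of a set of workers is $\sum h_w^2$.

For a finite multiset $B$ of finite strengths, let $S_B=\sum_{h\in B}hb_h$, where the $b_h$ are independent signs with means $\tanh h$. Let $N_V$ be an independent Gaussian variable with mean and variance $V$. We denote by $P_e(B,V)$ the MAP error for a task $\tau$, given answers of strengths $B$ and the additional observation $\tau N_V$.

Half the log-likelihood ratio of these observations is $\tau(S_B+N_V)$. The error is nonincreasing in $V$ and in each strength, and $P_e(\emptyset,V)=Q(\sqrt V)\le\frac12e^{-V/2}$.

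**Proposition 4.1.** Let $0<\alpha\le1$ and $D\ge0$. Then:

- (i) $2P_e(\alpha B,0)\le(2P_e(B,0))^{\alpha^2}$;
- (ii) $P_e(B,V)\le e^{D/2+\sqrt D}P_e(B,V+D)$;
- (iii) $P_e(B,\alpha V)\le\alpha^{-1/2}e^{(1-\alpha)V/2}P_e(B,V)$;
- (iv) $Q(\sqrt{\alpha V})\ge e^{(1-\alpha)V/2}Q(\sqrt V)$;
- (v) $P_e(B,\alpha V)\le F_\alpha(P_e(B,V))$, where $F_\alpha(z)=Q(\sqrt\alpha\,Q^{-1}(z))$ is increasing and concave on $(0,1/2]$.

The proof is in Appendix A.

In both theorems $M\to\infty$, so we assume that $M$ is large. Set
$$h_0=M^{-6},\qquad \sigma(s)=\frac1{1+e^{Ms}}.$$
A worker is *weak* if $h\le h_0$, and *strong* otherwise. The next statement replaces weak workers by a Gaussian observation. Its error is relative, which matters when $\varepsilon$ is small.

**Proposition 4.2.**

- (a) $P_e(B,V)\le\mathbb E\sigma(S_B+N_V)\le(1+2/M)P_e(B,V)$.
- (b) Let $u_i,g_i\in[0,h_0]$ and $V=\sum u_i^2\le4M$. Let $b_i$ be independent signs with means $\tanh g_i$, and let $Y$ be independent of them and of $N_V$. With $\xi=\sum u_i(g_i-u_i)$,
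$$\Big|\ln\mathbb E\sigma\big(Y+\textstyle\sum u_ib_i\big)-\ln\mathbb E\sigma(Y+N_V)\Big|\le2M|\xi|+O(M^{-2}).$$
- (c) If $B'$ is a set of weak workers with energy $V\le4M$, then $P_e(B\cup B',0)=(1+O(1/M))P_e(B,V)$.

The proof is in Appendix B.

Finally, let $m_c$ denote the mean strength of a class $c$. The *retained energy* of a partition is $\sum_c|c|\,m_c^2$. It is at most the energy.

**Proposition 4.3.**

- (a) Let $x>0$. Workers whose values of $\ln h$ lie in an interval of length $\ell$ can be partitioned into at most $\ell/(2x)+2$ classes that retain at least a fraction $\rho(x)$ of their energy.
- (b) Let $1\le n_0<n_1$ be integers and $\ell=\ln(n_1/n_0)$. Consider the strengths
$$h_i=A\int_i^{i+1}s^{-1/2}\,ds,\qquad n_0\le i<n_1.\tag{3}$$
Their energy is at least $A^2(\ell-1/n_0)$. Every partition into at most $K$ classes retains at most $A^2\ell\,\rho(\ell/4K)$.

The proof is in Appendix C.

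## V. Lower Bound

**Proposition 5.1.** Fix $r$. Let $m\ge1$ be an integer with $\ln(\beta m)\ge\sqrt M$, and let $0<v\le2M$. There are a number $\ell=(1-o(1))\ln(\beta m)$ and a system with load limit $r$ and $C\le\beta T$ such that, for every $K$,
$$P^*\le\frac{1+O(1/M)}{m}\,Q(\sqrt v),\qquad P_K\ge\frac{1-O(1/M)}{m}\,Q\big(\sqrt{\rho(\ell/4K)\,v}\big).$$

*Proof.* Take $T=rm$ tasks and $m-1$ perfect workers ($p=0$). Add the workers (3), with
$$n_0=\lceil2(r+1)^2M^{13}\rceil,\qquad n_1=\lfloor\beta m/2\rfloor,$$
and choose $A$ so that their energy is $v$. Then $\ell=\ln(\beta m)-O(\ln M)$ and $A^2\le2M$. All added strengths are at most $A/\sqrt{n_0}\le h_0/(r+1)$. Set $C=rW$, which is at most $rm(1+\beta/2)\le\beta T$.

With individual reputations, the perfect workers solve $r(m-1)$ tasks and all weak workers answer the remaining $r$. Proposition 4.2(c) gives the bound on $P^*$.

Now consider any $K$-class scheme, and reveal the positions of the perfect workers. At least $r$ tasks receive no answer from them. Fix such a task $t$, and reveal the values of all other tasks. Grant extra answers so that every remaining position answers $t$ and exactly $r$ tasks of known value. These changes can only help the requester.

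From here on, classes and their averages refer to the weak workers only. These workers are still uniformly placed within their classes. Let $y$ record which answers to known tasks are correct, and write the answer of position $i$ to task $t$ as $\tau_tb_i$. Let $\mathbb P$ be the law of $(y,b)$, which does not depend on $\tau_t$.

Define a second law $\widetilde{\mathbb P}$, under which $y$ has the same distribution and the $b_i$ are independent of each other and of $y$. The mean of $b_i$ under $\widetilde{\mathbb P}$ is $\delta_c$, the average of $\tanh h$ over the class $c$ of position $i$. Appendix D shows that every event $E$ satisfies
$$\mathbb P(E)\ge(1-O(1/M))\big(\widetilde{\mathbb P}(E)-e^{-M^2}\big).\tag{4}$$

Under $\widetilde{\mathbb P}$, the data $y$ are useless, and position $i$ has strength $\operatorname{artanh}\delta_c\le m_c$ by concavity of $\tanh$. By Proposition 4.3(b),
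$$\sum_c|c|m_c^2\le(v+A^2/n_0)\,\rho(\ell/4K)\le\rho(\ell/4K)\,v+h_0^2.$$
Propositions 4.2(c) and 4.1(ii) show that every rule errs under $\widetilde{\mathbb P}$ with probability at least $(1-O(1/M))Q(\sqrt{\rho(\ell/4K)v})$. This is at least $e^{-2M}$, so the term $e^{-M^2}$ in (4) is negligible.

Apply (4) to the error event for each value of $\tau_t$. The resulting bound holds for at least $r$ of the $rm$ tasks, which proves the claim. ∎

## VI. Allocation and Decision Strategy

Proposition 4.3(a) preserves energy only in total. A particular task may depend on badly quantized workers, so we must also rebuild the allocation.

Assume $\delta M\le K\le M^2$ for a fixed $\delta>0$, and set
$$G=\lceil KM^{-1/4}\rceil,\qquad K'=K-3G-3=(1-o(1))K,\qquad \gamma=\frac{7\ln M}{G}.$$

**Proposition 6.1.** Let $1/M\le\eta<1$, and consider a system with $C\le\beta T$ and $P^*\le\varepsilon$. There are a number $u\in[0,L+\ln(1/\eta)]$, multisets $B_t$ and numbers $U_t\in[0,2u]$ such that
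$$\frac1T\sum_tP_e(B_t,U_t)\le(1+o(1))\,\varepsilon e^{2\gamma L}+\eta\varepsilon,\tag{5}$$
$$P_K\le(1+o(1))\,e^{D/2+\sqrt D}\,\frac1T\sum_tP_e(B_t,\rho(x)U_t),\tag{6}$$
where
$$x=\frac{M-\min\{u,L\}}{4K'},\qquad D=\frac{2u+1}{G}+\frac2M.$$
The $o(1)$ terms are uniform over systems.

The proof occupies the rest of this section. It starts from an allocation attaining $P^*$.

### A. Strong workers

Round each strong strength down to the grid $h_0e^{j\gamma}$, $0\le j<G$. Workers with the same rounded strength form a class, and we keep their allocation. Since $h_0e^{G\gamma}=M$, a strength $h$ is rounded to at least $e^{-\gamma}\min\{h,M\}$.

Let $B_t$ contain the rounded strengths serving task $t$. Let $B'_t$ be its weak workers, with energy $V_t$.

Lowering all strengths above $M$ to $M$ changes each answer with probability at most $e^{-2M}$. It therefore adds at most $\beta e^{-2M}=\varepsilon e^{-M}$ to the average error. Proposition 4.1(i) with $\alpha=e^{-\gamma}$, Jensen's inequality and $1-\alpha^2\le2\gamma$ then give
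$$\frac1T\sum_tP_e(B_t\cup B'_t,0)\le(1+e^{-M})\,\varepsilon e^{2\gamma L}.\tag{7}$$

### B. Capping the demand for weak workers

Let $f(V)$ be the fraction of tasks with $V_t\ge V$. Let $u$ be the largest nonnegative number with
$$f(2u)\,e^{-u}\ge\eta\varepsilon.\tag{8}$$
It exists because $f$ is left-continuous and $f(0)=1$. Moreover $u\le L+\ln(1/\eta)\le2M$. Put $U_t=\min\{V_t,2u\}$.

By maximality, the tasks with $V_t>2u$ form a fraction at most $\eta\varepsilon e^u$. Each has $P_e(B_t,2u)\le e^{-u}$. For the other tasks, apply Proposition 4.2(c) and (7). This proves (5).

### C. Discarding the weakest workers

Write $f=f(2u)$. Discard the weak workers with $h^2<f/(4\beta M)$. Their assignments carry total energy at most $fT/(4M)$.

The *deficit* of task $t$ is the positive part of $U_t$ minus the energy of its current weak workers. The total deficit is at most $fT/(4M)$. Among allocations of the remaining weak workers with the same loads and with total deficit within this bound, choose one minimizing the sum of squared deficits.

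We claim that every deficit is now at most $1/M$. At least $fT$ tasks have $U_t=2u$, so one of them, say $t'$, has deficit at most $1/(2M)$. Suppose that some task $t$ has deficit above $1/M$. Then $t$ has less energy than $t'$, so $t'$ has a weak worker that $t$ lacks. Move this assignment from $t'$ to $t$. Since $h_0^2<1/(2M)$, the total deficit does not increase and the sum of squares decreases, a contradiction.

By (8), the values of $\ln h$ of the remaining weak workers lie in an interval of length at most
$$\frac12\ln\frac{4\beta M}{f}-6\ln M\le\frac12\Big(M-u+\ln\frac{4M}{\eta}\Big)-6\ln M\le\frac{M-\min\{u,L\}}2.\tag{9}$$

### D. Grouping workers of equal load

Number the remaining weak workers in order of decreasing strength. Consider their allocations that respect the load limit, use no more assignments than the present one, and give every task energy at least $U_t-1/M$. Choose one minimizing the sum of worker indices over all assignments. It has two properties.

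1. Each task receives energy at most $U_t$. Otherwise one of its assignments could be removed.
2. If worker $w$ has load below $r$ and $w'>w$, then every task of $w'$ is a task of $w$. Otherwise $w$ could replace $w'$ on that task.

Hence the workers with load $r$ form an initial segment, which we call group 0. The other workers in use form a chain, and each task receives an initial segment of this chain. Some task receives the whole chain, so its energy is at most $2u$.

Cut the chain into at most $G$ consecutive groups, each with energy at most $2u/G+h_0^2\le(2u+1)/G$. A task receives at most one of these groups in part. Remove those partial assignments.

### E. Classes and allocation

Apply Proposition 4.3(a), with parameter $x$, separately to each of the at most $G+1$ groups. They are consecutive in strength, so by (9) this creates at most $K'+2(G+1)$ classes. Add the $G$ strong classes and one class for all unused workers. The total is at most $K$.

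A task that received a group of the chain now receives all positions of that group.

For group 0, let $\lambda_t\in[0,1]$ be the fraction of its energy that task $t$ received. Every member had load $r$, so $\sum_t\lambda_t=r$. Give task $t$ exactly $\lfloor\lambda_t|c|\rfloor$ positions of each class $c$ in group 0, handing out positions cyclically. No position receives a task twice, no load exceeds $r$, and the number of assignments does not increase. The allocation is therefore feasible.

Let $V'_t$ be the sum of $m_c^2$ over the weak positions of task $t$. Rounding loses at most $Kh_0^2\le1/M$, so
$$\rho(x)U_t-D\le V'_t\le U_t\le4M.\tag{10}$$

### F. Decision rule

Weigh each strong answer by its rounded strength and each weak answer by its class mean $m_c$. If the weighted sum is $s$, output $-1$ with probability $\sigma(s)$. Since $\sigma(s)+\sigma(-s)=1$, the error probability is $\mathbb E\sigma(\tau_ts)$.

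Condition on the placement. Strong workers are at least as reliable as their rounded strengths, and $\sigma$ is decreasing. We may thus replace their contribution by $S_{B_t}$. By Proposition 4.2(a) and (b), the conditional error is at most
$$(1+o(1))\,e^{2M|\xi|}P_e(B_t,V'_t),\qquad \xi=\sum_im_{c(i)}\big(g_i-m_{c(i)}\big).$$
Here $i$ ranges over the weak positions of $t$, $c(i)$ is the class of position $i$, and $g_i$ is the strength placed there.

Hoeffding's inequality [10] states that a centered sum $X$ of $d$ draws without replacement from a list in $[0,h_0]$ satisfies $\mathbb Ee^{sX}\le e^{s^2dh_0^2/8}$. Applied to each class, it gives $\mathbb Ee^{s\xi}\le e^{s^2h_0^2V'_t/8}$. Thus $\mathbb Ee^{M^2|\xi|}\le3$, and Jensen's inequality gives $\mathbb Ee^{2M|\xi|}\le3^{2/M}=1+o(1)$.

Now (10) and Proposition 4.1(ii) prove (6). ∎

## VII. Results

### A. Small error probability: proof of Theorem 3.1

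*Lower bound.* Let $u_0\ge L/8$ be a maximizer in $\Gamma$. Put
$$u=(1-M^{-1/2})u_0,\qquad m=\lceil e^{L-u}\rceil,$$
and define $v$ by $Q(\sqrt v)=(1-M^{-1/2})m\varepsilon$.

Then $\ln(\beta m)\ge M-u\ge\sqrt M$. Since $e^{-u}\le m\varepsilon\le2e^{-u}$, we have $v=(2+o(1))u$. Also $v\le2L$, because $Q(\sqrt v)\ge\varepsilon/2$.

Proposition 5.1 gives a system with $P^*\le\varepsilon$ and $\ell\ge(1-o(1))(M-u_0)$. By Proposition 4.1(iv) and (1),
$$\ln(P_K/\varepsilon)\ge\tfrac12v\,q(\ell/4K)-o(1)\ge(1-o(1))\Gamma-o(1).$$

*Upper bound.* By passing to subsequences, it suffices to treat $K=o(M)$ and $K\ge\delta M$.

If $K=o(M)$, taking $u=(1-\sqrt{K/M})L$ shows that $\Gamma=(1-o(1))L$. The trivial bound $R\le1/2$ is then enough.

If $K>M^2$, use only $\lfloor M^2\rfloor$ classes, for which $\Gamma=o(1)$ by (2). We may therefore assume $\delta M\le K\le M^2$. By (1) and (2),
$$LM^2/K^2=O(\Gamma).$$
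Apply Proposition 6.1 with $\eta=1/L$. Then $u\le L+\ln L$ and, since $L\le M$,
$$\gamma L+D=O\!\Big(\frac{LM^{1/4}\ln M}{K}\Big)+o(1)=O\big(\sqrt\Gamma\,M^{-1/4}\ln M\big)+o(1)=o(1+\Gamma).$$
Consequently $\sqrt D=o(1+\Gamma)$ too. Combining (5), (6) and Proposition 4.1(iii),
$$\ln(P_K/\varepsilon)\le u\,q(x)-\tfrac12\ln\rho(x)+o(1+\Gamma).$$
We have $u\le(1+o(1))\min\{u,L\}$ and $K'=(1-o(1))K$, so (1) gives $u\,q(x)\le(1+o(1))\Gamma$. Finally, $x$ is bounded, and $-\ln\rho(x)=O(x^2)=O(\Gamma/L)$. ∎

### B. Fixed error probability: proof of Theorem 3.2

For the lower bound, apply Proposition 5.1 with $m=1$ and $Q(\sqrt v)=(1-M^{-1/2})\varepsilon$.

The upper bound is trivial if $x=\infty$. Otherwise $K\ge\delta M$ for some $\delta>0$. We may again assume $K\le M^2$, since this does not change the limit of $(\ln\beta)/(4K)$.

Apply Proposition 6.1 with $\eta=1/M$. Now $L$ is fixed and $u=O(\ln M)$. Hence $\gamma L\to0$, $D\to0$, and the parameter $x$ of that proposition tends to the $x$ of the theorem. By (5), (6), Proposition 4.1(v) and Jensen's inequality,
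$$\limsup R\le F_{\rho(x)}(\varepsilon).\qquad∎$$

### C. Number of classes: proof of Corollary 3.3

Let $H=\max_{0\le u\le L}(M-u)\sqrt u$, so that $H\ge M\sqrt L/3$. If $K\sim\kappa H$ for a constant $\kappa>0$, then $M/K\to0$. Since $q(x)\sim x^2/3$, we get $\Gamma\to1/(48\kappa^2)$.

The function $R$ is nonincreasing in $K$, so Theorem 3.1 yields $K^*\sim H/\sqrt{48\ln\Lambda}$. The maximum in $H$ is attained at $u=M/3$ if $M\le3L$, and at $u=L$ otherwise. These cases give the two formulas. ∎

### D. Comparison with equal-width classes

In [1], the classes are the intervals $(\frac{k-1}{2K},\frac{k}{2K}]$ of error probabilities. Consider one task, a budget of one answer, and two workers with error probabilities $\varepsilon$ and $2\Lambda\varepsilon$. Then $P^*=\varepsilon$.

If $K\le1/(4\Lambda\varepsilon)$, both workers fall in the first class and the error is $(\Lambda+\frac12)\varepsilon$. Equal-width classes therefore need more than $1/(4\Lambda\varepsilon)$ levels to guarantee a factor $\Lambda$. For fixed $\beta$, Corollary 3.3 reduces this to order $\ln^{3/2}(1/\varepsilon)$ by fitting the classes to the system, and shows that no further reduction is possible.

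## VIII. Concluding Remarks

We have determined the asymptotic worst-case cost of replacing individual reputations by $K$ classes. The required number of classes is unbounded, but it grows only polylogarithmically in $\beta/\varepsilon$. This is compatible with the experiment in [1], although our error terms decay slowly and the formulas are not numerical predictions for small pools.

The lower bounds also apply to a requester whose classes come from noisy reputations. The upper bound uses exact error probabilities and an optimal reference allocation, and we make no claim about the cost of computing it. The corresponding law for task-dependent error probabilities remains open.

## Appendix A: Proof of Proposition 4.1

Let $X_B=\sum_{h\in B}\pm h$ with independent uniform signs, and let $Z$ be an independent standard Gaussian variable. Integrating the smaller of the two likelihoods against uniform answers and a centered Gaussian gives
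$$2P_e(B,V)=e^{-V/2}\prod_{h\in B}\frac1{\cosh h}\ \mathbb E\,e^{-|X_B+\sqrt VZ|}.\tag{11}$$

For (i), integrating $\tanh(\alpha h)\ge\alpha\tanh h$ gives $\ln\cosh(\alpha h)\ge\alpha^2\ln\cosh h$. Also
$$\mathbb Ee^{-\alpha|X_B|}\le(\mathbb Ee^{-|X_B|})^\alpha\le(\mathbb Ee^{-|X_B|})^{\alpha^2}.$$

For (ii), split off an independent Gaussian term $\sqrt DZ'$ in (11). Then use the triangle inequality and $\mathbb Ee^{-\sqrt D|Z'|}\ge e^{-\sqrt D}$.

For (iii), the density of $\sqrt{\alpha V}Z$ is at most $\alpha^{-1/2}$ times that of $\sqrt VZ$. Part (iv) follows from (11) with $B=\emptyset$.

For (v), the case $V=0$ is immediate. For $s>0$, put $z(s)=P_e(B,s^2)=\mathbb EQ(S_B/s+s)$, and let $\phi$ be the standard Gaussian density. The law of $S_B$ weighted by $e^{-S_B}$ is symmetric. Hence $\mathbb E[S_B\,\phi(S_B/s+s)]=0$, and
$$-z'(s)=\mathbb E\phi(S_B/s+s)\le\phi\big(Q^{-1}(z(s))\big).$$
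The inequality is Jensen's, since $I=\phi\circ Q^{-1}$ satisfies $I''=-1/I<0$.

Thus $y(s)=Q^{-1}(z(s))$ has derivative at most 1. Moreover $y(s)\ge s$, because $z(s)\le Q(s)$. It follows that
$$y(\sqrt\alpha\,s)\ge y(s)-(1-\sqrt\alpha)s\ge\sqrt\alpha\,y(s),$$
which is the stated bound. Finally, $F'_\alpha(z)=\sqrt\alpha\exp\big((1-\alpha)Q^{-1}(z)^2/2\big)$ is positive and nonincreasing on $(0,1/2]$. ∎

## Appendix B: Proof of Proposition 4.2

(a) For $S=S_B+N_V$, the mass or density at $s>0$ is $e^{2s}$ times that at $-s$. The contribution of the pair $\{\pm s\}$ to $\mathbb E\sigma(S)$, divided by its contribution to $P_e$, is therefore $1+(e^{2s}-1)\sigma(s)$. For $M\ge4$, this lies between $1$ and $1+2se^{-(M-2)s}\le1+2/M$. At $s=0$ the contributions agree.

(b) Direct differentiation gives $|\sigma^{(j)}|\le M^j\sigma$ for $j\le3$. The same bounds hold for $\psi(y)=\mathbb E\sigma(y+Y')$, for any random variable $Y'$. In particular, $e^{-M|y|}\le\psi(y)/\psi(0)\le e^{M|y|}$.

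Replace the terms $u_ib_i$ one at a time by independent Gaussian variables with the same mean and variance, letting $Y'$ collect all other terms. Since $Mu_i\le1$, Taylor's formula shows that one replacement changes the expectation by $O(M^3u_i^3)\psi(0)$. Both expectations are at least $\psi(0)/e$, by Jensen's inequality. The total change in the logarithm is thus $O(M^3h_0V)=O(M^{-2})$.

The resulting Gaussian sum has mean $\mu=\sum u_i\tanh g_i$ and variance $\omega=\sum u_i^2(1-\tanh^2g_i)$. Since $0\le g_i-\tanh g_i\le h_0^2g_i$,
$$|\mu-V|\le2|\xi|+h_0^2V,\qquad|\omega-V|\le h_0^2V.$$
The logarithm of the expectation has derivative at most $M$ in absolute value with respect to $\mu$, and at most $M^2/2$ with respect to $\omega$. Moving both parameters to $V$ proves (b).

(c) Apply (b) with $Y=S_B$ and $u_i=g_i$, and use (a) on both sides. ∎

## Appendix C: Proof of Proposition 4.3

(a) Round each $\ln h$ down to a uniformly shifted grid of spacing $2x$. Let $\hat h$ be the rounded strength, and let workers with equal $\hat h$ form a class. There are at most $\ell/(2x)+2$ classes.

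For each worker, $\hat h/h$ is distributed as $\Theta=e^{-2xU}$, with $U$ uniform on $[0,1]$. For every $\kappa$, the inequality $m_c^2\ge2\kappa\hat hm_c-\kappa^2\hat h^2$ gives
$$\mathbb E\sum_c|c|m_c^2\ge\big(2\kappa\,\mathbb E\Theta-\kappa^2\,\mathbb E\Theta^2\big)\sum_wh_w^2.$$
The best $\kappa$ makes the coefficient $(\mathbb E\Theta)^2/\mathbb E\Theta^2=\rho(x)$. Some shift attains at least this expectation.

(b) The energy bound follows from $h_i^2\ge A^2/(i+1)$.

A partition of the workers induces a partition of $[n_0,n_1]$ into sets $E_c$, on which $g(s)=As^{-1/2}$ has mean $m_c$. The retained energy equals
$$\int g^2-\sum_c\int_{E_c}(g-m_c)^2.$$
Assigning each point to its nearest mean, and then recomputing the means, cannot decrease this quantity. Since $g$ is monotone, the new sets are at most $K$ intervals.

An interval $[s,se^{4y}]$ retains
$$\frac{4A^2s(e^{2y}-1)^2}{s(e^{4y}-1)}=4A^2\tanh y.$$
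The values of $y$ sum to $\ell/4$. By concavity, the total is at most $4A^2K\tanh(\ell/4K)$. ∎

## Appendix D: Proof of Inequality (4)

Put $n=r+1$. Each position produces $n$ signs that record whether its answers are correct. Let $\Sigma_i\in[-n,n]$ be their sum at position $i$. Given the placement, with strength $g_i$ at position $i$, the likelihood of all signs is proportional to $\exp(\sum_ig_i\Sigma_i)$. The constant of proportionality does not depend on the placement.

Fix a position $i$ in a class $c$ of size $N$. Let $\nu_w$ be the posterior probability, given all signs, that worker $w$ occupies it. Exchanging the positions of $w$ and $w'$ shows that
$$\nu_w/\nu_{w'}\le e^{2n|h_w-h_{w'}|}\le e^{2h_0}\le2.$$
Hence $\nu_w\le2/N$ and $|\nu_w-\nu_{w'}|\le4n|h_w-h_{w'}|/N$. Writing $s_c$ for the class average of $h^2$, we obtain
$$\Big|\sum_w\nu_w\tanh h_w-\delta_c\Big|=\frac1{2N}\Big|\sum_{w,w'}(\nu_w-\nu_{w'})(\tanh h_w-\tanh h_{w'})\Big|\le4ns_c=:\Delta_i.$$
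The bound survives averaging over any of the signs. Therefore
$$\hat\delta_i:=\mathbb E[b_i\mid y,b_1,\dots,b_{i-1}]=\mathbb E[\tanh g_i\mid y,b_1,\dots,b_{i-1}]$$
satisfies $|\hat\delta_i-\delta_{c(i)}|\le\Delta_i$. All strengths are at most $h_0/n$, so
$$\zeta:=\sum_i\Delta_i^2\le16h_0^2v\le32M^{-11}.$$

Now
$$\ln\frac{\widetilde{\mathbb P}(y,b)}{\mathbb P(y,b)}=\sum_i\ln\frac{1+\delta_{c(i)}b_i}{1+\hat\delta_ib_i}.$$
The $i$-th term has absolute value at most $2\Delta_i$. Its conditional mean under $\widetilde{\mathbb P}$ is a binary relative entropy, which is at most $(\delta_{c(i)}-\hat\delta_i)^2/(1-\hat\delta_i^2)\le2\Delta_i^2$.

By the Azuma–Hoeffding inequality, the sum exceeds $2\zeta+1/M$ with $\widetilde{\mathbb P}$-probability at most $\exp(-1/(8\zeta M^2))\le e^{-M^2}$. Outside this event, $\mathbb P(y,b)\ge e^{-2\zeta-1/M}\,\widetilde{\mathbb P}(y,b)$. Summing over $E$ proves (4). ∎
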